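# Sharp Overparameterization Threshold for Non-convex Matrix Sensing in an Ellipsoid Norm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of a rank-$k$ matrix $zz^T$ by minimizing the ellipsoid norm $\|Q(xx^T-zz^T)\|_F^2$ over factors $x$ with $r$ columns. Molybog, Sojoudi, and Lavaei conjectured that this kernel structure has no spurious solutions for $r=k$, however ill-conditioned $Q$ is. We show that the conjecture fails for every $k\ge2$, and we determine how many columns are needed to repair it. For matrices $Q$ with condition number at most $\kappa$, the search rank that eliminates all spurious solutions is $(1+o(1))(k-1)(\log\kappa)^2/\pi^2$ as $\kappa\to\infty$, uniformly in $k$. The best guarantee based on restricted isometry requires a rank of order $k\kappa^2$. The proof reduces second-order optimality to a problem of weighted rational approximation, and matching local minima are built from Cauchy matrices.

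**Keywords** Non-convex optimization · spurious local minima · matrix sensing · overparameterization

## 1 Introduction

Low-rank matrices are commonly estimated by running a local search method on a thin factor. This saves memory but destroys convexity, and the search may stop at the wrong matrix. There are two ways to obtain a guarantee when the measurements are poorly conditioned. One is to exploit their structure, and the other is to give the factor more columns than the true rank. This paper measures the combined effect of the two on one family of problems.

Given a linear map $\mathscr A$, a ground truth $z\in\mathbb R^{n\times k}$ and a *search rank* $r\ge k$, matrix sensing minimizes $\|\mathscr A(xx^T-zz^T)\|^2$ over $x\in\mathbb R^{n\times r}$. By a *spurious solution* we mean a point with zero gradient, positive semidefinite Hessian and positive objective value. The restricted isometry property (RIP) was used to exclude such points by Bhojanapalli, Neyshabur, and Srebro (2016) and by Ge, Jin, and Zheng (2017). For operators with no further structure, the best available bound is the following.

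**Theorem 1 (Zhang 2021, 2022)** *Let $k\le r<n$, and suppose that $\mu_1\|X\|_F^2\le\|\mathscr A(X)\|^2\le\mu_2\|X\|_F^2$ for all symmetric $X$. There are no spurious solutions if $r>\frac14(\mu_2/\mu_1-1)^2k$. The quadratic dependence on $\mu_2/\mu_1$ cannot be improved in general.*

Molybog, Sojoudi, and Lavaei (2022) proposed to replace or supplement RIP with linear constraints on the kernel $\mathscr A^T\mathscr A$. Their first example is the *ellipsoid norm*

$$h(x)=\|Q(xx^T-zz^T)\|_F^2, \tag{1}$$

where $Q\in\mathbb R^{n\times n}$ is invertible. They proved that (1) has no spurious solutions when $r=k=1$. Their Conjecture 1, supported by 72,000 random trials, asserts the same for every $r=k$.

The family (1) also covers the two-sided norms $\|Q(xx^T-zz^T)R\|_F^2$ with invertible $R$, since the substitution $x\mapsto R^Tx$ gives (1) with the matrix $QR^{-T}$. These are the energy norms minimized by the low-rank Lyapunov solver of Vandereycken and Vandewalle (2010).

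We will see that the conjecture is false, and that no fixed amount of overparameterization works for all $Q$ and $n$. This raises a quantitative question.

**How large must the search rank be, in terms of the condition number of $Q$, for an ellipsoid norm to have no spurious solutions?**

Consider the class

$$\Big\{\min_{x\in\mathbb R^{n\times r}}h(x)\ \Big|\ n\ge1,\ z\in\mathbb R^{n\times k},\ \operatorname{cond}(Q)\le\kappa\Big\}. \tag{2}$$

**Definition 1 (Threshold rank)** The number $\rho(k,\kappa)$ is the least integer $\rho\ge k$ such that, for every $r\ge\rho$, no instance of (2) has a spurious solution.

**Theorem 2 (Sharp threshold)** *There are absolute constants $c$ and $L_0$ such that, for all $k\ge2$ and $L=\log\kappa\ge L_0$,*

$$\frac{L^2}{\pi^2}-cL\Big(\log L+\min\{\sqrt k,\,L^{1/3}\}\Big)\ \le\ \frac{\rho(k,\kappa)}{k-1}\ \le\ \frac{L^2}{\pi^2}+cL\log L. \tag{3}$$

*The lower bound is witnessed by spurious local minima. Moreover, for every $\kappa\ge1$,*

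$$\rho(k,\kappa)\le3k+(k-1)\Big\lfloor\frac2{\pi^2}\log(2\kappa)\log(16\kappa)\Big\rfloor. \tag{4}$$

Applied directly to (1), Theorem 1 asks for a rank of order $k\kappa^4$. After the change of variables in Section 3, it asks for $r>\frac14(\cosh L-1)^2k\approx k\kappa^2/16$. For $\kappa=1000$ this exceeds $62{,}000k$, whereas (4) shows that $17k$ columns suffice.

We also identify the cases in which conditioning plays no role.

**Theorem 3 (Arbitrary conditioning)** *Let $1\le k\le r\le n$. If $k=1$ or $r\ge n-1$, then (1) has no spurious solutions. In every other case, it has a spurious local minimum for some invertible diagonal $Q$ and some $z$ of rank $k$.*

Other guarantees beyond RIP rest on different hypotheses. McRae (2025) exploits positive semidefinite measurement matrices. McRae (2026) needs upper isometry only on a tangent space, but with a ratio of constants below $1.42$. The closest work in method is that of Criscitiello (2026), who treats kernels whose inverse is the identity minus a frame operator. Like that paper, we invert the kernel to express the error through the gradient with respect to $xx^T$. That gradient is semidefinite at critical points in his setting, while here it is indefinite at every spurious solution.

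Two of our tools come from approximation theory. The first is the rapid eigenvalue decay of solutions of Lyapunov equations with a low-rank right-hand side (Penzl 2000; Beckermann and Townsend 2017). The second is the root-exponential clustering of nodes in rational approximation (Newman 1964; Trefethen, Nakatsukasa, and Weideman 2021).

Section 2 gives a small counterexample to the conjecture. Section 3 introduces the coordinates used in the analysis. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes. Two technical lemmas are proved in the Appendix.

### Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\operatorname{cond}(Q)=\|Q\|\|Q^{-1}\|$. We write $\langle A,B\rangle$, $A\circ B$ and $A\otimes B$ for the Frobenius inner product, the Hadamard product and the Kronecker product. For index sets $J$ and $J'$, the corresponding submatrix is $A_{JJ'}$, and $x_J$ consists of the rows of $x$ in $J$. The all-ones vector of length $\ell$ is $\mathbf 1_\ell$. Logarithms are natural.

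We use two classical facts due to Schur. If $C\succeq0$ has unit diagonal, then the map $A\mapsto C\circ A$ preserves the semidefinite order and does not increase the spectral norm.

## 2 Motivating example

Let $n=4$, $r=k=2$ and $Q=\operatorname{diag}(1,2^{10},2^{20},2^{30})$. After multiplying $x$ and $z$ by $Q^{1/2}$, the objective becomes

$$h(x)=\sum_{i,j}W_{ij}(xx^T-zz^T)_{ij}^2,\qquad W_{ij}=\tfrac12\big(2^{10(i-j)}+2^{10(j-i)}\big).$$

The diagonal weights equal 1, and all the others exceed 512. The problem therefore resembles factor analysis, where only off-diagonal entries are fitted and the factors need not be identifiable. In the new coordinates, take

$$z=\begin{bmatrix}5&1\\7&5\\7&-5\\5&-1\end{bmatrix},\qquad x_0=\begin{bmatrix}7&5\\5&1\\5&-1\\7&-5\end{bmatrix}.$$

Then $x_0x_0^T-zz^T=48\operatorname{diag}(1,-1,-1,1)$, so $h(x_0)=9216=2\cdot512\cdot3^2$. On the compact set $\mathcal S=\{x:h(x)\le9216\}$, each off-diagonal entry of $X=xx^T$ differs from its true value by less than 3:

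$$X_{12},X_{34}\in(37,43),\qquad X_{13},X_{24}\in(27,33),\qquad X_{14},X_{23}\in(21,27).$$

Let $[ij]$ be the determinant of rows $i$ and $j$ of $x$. Throughout $\mathcal S$,

$$[12][34]=X_{13}X_{24}-X_{14}X_{23}>0,\qquad [13][24]=X_{12}X_{34}-X_{14}X_{23}>0.$$

Hence $\chi(x)=[12][13]=X_{11}X_{23}-X_{12}X_{13}$ does not vanish on $\mathcal S$. It equals $-576$ at every global minimizer and $576$ at $x_0$. A minimizer of $h$ over the compact set $\mathcal S\cap\{\chi>0\}$ is therefore a spurious local minimum. This disproves the conjecture.

## 3 Introducing hyperbolic weights

The same rescaling works for every $Q$. Write $Q^TQ=O\operatorname{diag}(e^{2t_i})O^T$ with $O$ orthogonal, and multiply $x$ and $z$ by $\operatorname{diag}(e^{t_i/2})O^T$. With $E=xx^T-zz^T$ in the new variables, the symmetry of $E$ gives

$$h(x)=\|E\|_W^2:=\sum_{i,j}W_{ij}E_{ij}^2,\qquad W_{ij}=\cosh(t_i-t_j). \tag{5}$$

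We call $t_1,\dots,t_n$ the *nodes*. Only their differences matter, and they span an interval of length $\log\operatorname{cond}(Q)$. Conversely, any nodes arise from $Q=\operatorname{diag}(e^{t_i})$. An invertible linear substitution preserves spurious solutions and local minima, so we work with (5).

Define $S=W\circ E$. Then

$$E=C\circ S,\qquad C_{ij}=\operatorname{sech}(t_i-t_j)=\int_{\mathbb R}\phi(t_i-\theta)\phi(t_j-\theta)\,d\theta, \tag{6}$$

where $\phi(s)=2e^s\exp(-e^{2s})$. The integral is evaluated by taking $e^{-2\theta}$ as the variable. In particular, $C$ is positive semidefinite with unit diagonal.

Expanding $h(x+u)$ gives the first- and second-order conditions

$$Sx=0, \tag{7a}$$

$$2\langle S,uu^T\rangle+\|xu^T+ux^T\|_W^2\ge0\quad\text{for all }u\in\mathbb R^{n\times r}. \tag{7b}$$

**Lemma 1** *If an instance of (2) has a spurious solution, then so does an instance of no larger dimension with $n\le r+k$. At a spurious solution $x$ of such an instance:*

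- *$\operatorname{rank}(x)=r$ and $\operatorname{rank}(S)\le n-r\le k$;*
- *$S$ has a negative eigenvalue, and hence at most $k-1$ positive eigenvalues;*
- *$a^TEa\le0$ for all $a\in\operatorname{range}(S)$.*

*Proof.* In the coordinates of (1), let the columns of $V$ be an orthonormal basis of $\operatorname{range}[x\ z]$. The restriction $y\mapsto h(Vy)$ has the form (1) with the matrix $(V^TQ^TQV)^{1/2}$, whose condition number is at most that of $Q$. The point $V^Tx$ is a spurious solution of this restriction.

Now pass to (5). If $S\succeq0$, then (7a) gives $h(x)=\langle S,E\rangle=-\langle S,zz^T\rangle\le0$. Thus $S$ has an eigenvector $a$ with a negative eigenvalue. If $xv=0$ for some $v\ne0$, then $u=av^T$ violates (7b), which is the standard argument of Journée et al. (2010). Hence $x$ has rank $r$. The remaining claims follow from $\operatorname{range}(S)\subseteq\ker x^T$, on which $a^TEa=-\|z^Ta\|^2$. □

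*Proof of the first part of Theorem 3.* Suppose that there is a spurious solution, and apply Lemma 1. If $k=1$ or $r\ge n-1$, then $S$ has rank one and $S\preceq0$. By (6), $xx^T\preceq zz^T$, so $\operatorname{range}(x)\subseteq\operatorname{range}(z)$. These ranges coincide because $\operatorname{rank}(x)=r\ge k$. Then $Sz=0$ and $h(x)=\langle S,E\rangle=0$, a contradiction. □

## 4 Sufficient search rank

In this section, $x$ is a spurious solution as in Lemma 1, and the nodes lie in $[0,L]$. Condition (7b) prevents $x$ from having small singular values. On the other hand, the low rank of $S$ forces the eigenvalues of $E=C\circ S$ to decay quickly. To obtain the exact constant, we compare these two effects separately on the two halves of $[0,L]$.

### 4.1 Consequences of second-order optimality

**Lemma 2** *There exist $\gamma>0$ and 1-Lipschitz functions $g_1:[0,L]\to[0,2L]$ and $g_2:[0,L]\to[0,L]$ such that:*

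1. *at most $k$ eigenvalues of $E$ exceed $2\gamma$;*
2. *for $g\in\{g_1,g_2\}$, the matrix $G=\operatorname{diag}(e^{g(t_i)})$ satisfies $x^TGx\succeq\frac\gamma2I$;*
3. *the two halves of $[0,L]$ can be labeled $\mathcal I_1$ and $\mathcal I_2$ so that $\int_{\mathcal I_1}g_1+\int_{\mathcal I_2}g_2\le L^2/2$.*

*Proof.* For $\theta\in\mathbb R$, define

$$\Lambda_\theta=\operatorname{diag}(e^{|t_i-\theta|}),\qquad \sigma(\theta)=\max\{-a^TSa:\ a^T\Lambda_\theta a=1\}>0.$$

Take a maximizer $a$ and any $v\in\mathbb R^r$, and put $y=xv$. Since $W_{ij}\le e^{|t_i-\theta|}e^{|t_j-\theta|}$, we have $\|ya^T+ay^T\|_W^2\le4y^T\Lambda_\theta y$. Condition (7b) with $u=av^T$ gives $2\sigma(\theta)\|v\|^2\le4y^T\Lambda_\theta y$, that is,

$$x^T\Lambda_\theta x\succeq\tfrac12\sigma(\theta)I. \tag{8}$$

The function $\sigma$ is continuous and decreases as $\theta$ moves away from $[0,L]$. It therefore attains its maximum $\sigma_0$ at some $\theta_0\in[0,L]$. Let $\nu=-\lambda_{\min}(S)$. From $\Lambda_\theta\succeq I$ and $\Lambda_{L/2}\preceq e^{L/2}I$, we obtain

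$$\nu e^{-L/2}\le\sigma(L/2)\le\sigma_0\le\nu.$$

Set $\gamma=\sqrt{\nu\sigma_0}$ and $\alpha=\frac12\log(\nu/\sigma_0)\in[0,L/4]$, and define

$$g_1(t)=\alpha+|t-\theta_0|,\qquad g_2(t)=L/2-\alpha+|t-L/2|.$$

Since $\sigma_0=\gamma e^{-\alpha}$ and $\sigma(L/2)\ge\gamma e^{\alpha-L/2}$, claim 2 follows from (8) at $\theta=\theta_0$ and $\theta=L/2$.

Let $\mathcal I_1$ be a half containing $\theta_0$. Claim 3 follows by adding

$$\int_{\mathcal I_1}g_1\le\frac{L^2}8+\frac{\alpha L}2,\qquad\int_{\mathcal I_2}g_2=\frac{3L^2}8-\frac{\alpha L}2.$$

For claim 1, put $\Phi_\theta=\operatorname{diag}(\phi(t_i-\theta))$. By (6) and $S\succeq-\sigma_0\Lambda_\theta$,

$$E=\int_{\mathbb R}\Phi_\theta S\Phi_\theta\,d\theta\succeq-\sigma_0\Big(\int_{\mathbb R}\phi(s)^2e^{|s|}ds\Big)I\succeq-4\sigma_0I,$$

because $\int\phi(s)^2(e^s+e^{-s})\,ds=\sqrt{\pi/8}+\sqrt{2\pi}<4$. Write $S=\sum_j\lambda_ja_ja_j^T$ with at most $k$ nonzero eigenvalues $\lambda_j\ge-\nu$ and unit eigenvectors $a_j$. By Lemma 1, $-4\sigma_0\le a_j^TEa_j\le0$. Consequently,

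$$\|E\|_F^2\le\|E\|_W^2=\sum_j\lambda_j\,a_j^TEa_j\le4k\nu\sigma_0=k(2\gamma)^2,$$

which proves claim 1. □

### 4.2 Counting the nodes

A *product of degree $m$* is a function $\beta(t)=\prod_{j=1}^m\tanh(t-\tau_j)$ with real shifts $\tau_j$.

**Lemma 3** *Let $g\in\{g_1,g_2\}$ and let $\mathcal I\subseteq[0,L]$ be an interval. If a product of degree $m$ satisfies $\beta^2<e^{-g}/4$ on $\mathcal I$, then*

$$\#\{i:t_i\in\mathcal I\}\le(n-r)+2k+m(k-1).$$

*Proof.* Let $T_j=\operatorname{diag}(\tanh(t_i-\tau_j))$ and $\Sigma_j=\operatorname{diag}(\operatorname{sech}(t_i-\tau_j))$. The identity

$$1-\tanh s\tanh s'=\cosh(s-s')\operatorname{sech}s\operatorname{sech}s'$$

gives $E-T_jET_j=\Sigma_jS\Sigma_j$. Multiplying on both sides by $T_1\cdots T_{j-1}$ and summing over $j$ yields

$$E=BEB+\sum_{j=1}^m\Psi_jS\Psi_j, \tag{9}$$

where $B=\operatorname{diag}(\beta(t_i))$ and $\Psi_j=T_1\cdots T_{j-1}\Sigma_j$. This is the classical error formula of the alternating direction implicit (ADI) iteration.

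If the claimed bound fails, then there is a nonzero vector $w$, supported on $\{i:t_i\in\mathcal I\}$, that satisfies the following linear conditions:

- $G^{-1}w\in\operatorname{range}(x)$, which is $n-r$ conditions;
- $z^Tw=0$, which is at most $k$ conditions;
- $Bw$ is orthogonal to the eigenvectors of $E$ with eigenvalues above $2\gamma$, which is at most $k$ conditions;
- each $\Psi_jw$ is orthogonal to the eigenvectors of $S$ with positive eigenvalues, which is at most $m(k-1)$ conditions.

By (9) and the last two items,

$$w^TEw\le2\gamma\|Bw\|^2<\tfrac\gamma2\,w^TG^{-1}w. \tag{10}$$

Now write $G^{-1}w=xv$. Lemma 2 gives $\frac\gamma2\|v\|^2\le w^TG^{-1}w$, and hence

$$(w^TG^{-1}w)^2=(w^Txv)^2\le\|x^Tw\|^2\cdot\tfrac2\gamma\,w^TG^{-1}w.$$

Since $z^Tw=0$, it follows that $w^TEw=\|x^Tw\|^2\ge\frac\gamma2w^TG^{-1}w$. This contradicts (10). □

It remains to choose the shifts. The next lemma is proved in the Appendix.

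**Lemma 4** *Let $L$ exceed a suitable absolute constant, let $\mathcal I$ be an interval of length at most $L$, and let $g:\mathcal I\to[0,2L]$ be 1-Lipschitz. Then some product of degree*

$$m\le\frac2{\pi^2}\int_{\mathcal I}g+O(L\log L)$$

*satisfies $\beta^2<e^{-g}/4$ on $\mathcal I$. The implied constant is absolute.*

*Proof of the upper bounds in Theorem 2.* Apply Lemmas 3 and 4 to $(\mathcal I_1,g_1)$ and $(\mathcal I_2,g_2)$, and add the two counts. Since $n-r\le k$, claim 3 of Lemma 2 gives

$$r\le n\le6k+(k-1)\Big(\frac{L^2}{\pi^2}+O(L\log L)\Big).$$

As $6k\le12(k-1)$, this proves the upper bound in (3).

For (4), we use Zolotarev's optimal ADI shifts. For $0<\lambda_-<\lambda_+$, there are $\lambda_1,\dots,\lambda_m\in[\lambda_-,\lambda_+]$ with

$$\max_{\lambda\in[\lambda_-,\lambda_+]}\prod_{j=1}^m\Big(\frac{\lambda-\lambda_j}{\lambda+\lambda_j}\Big)^2\le4\exp\Big(-\frac{\pi^2m}{\log(4\lambda_+/\lambda_-)}\Big);$$

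see Beckermann and Townsend (2017, Section 3) for this estimate. Substituting $\lambda=e^{2t}$ gives a product with $\beta^2\le4\exp\big(-\pi^2m/(2\log(2\kappa))\big)$ on $[0,L]$. Such a product exists trivially when $L=0$. For

$$m=1+\Big\lfloor\frac2{\pi^2}\log(2\kappa)\log(16\kappa)\Big\rfloor,$$

we obtain $\beta^2<e^{-L}/4\le e^{-g_2}/4$. Lemma 3 with $\mathcal I=[0,L]$ now gives $r\le2k+m(k-1)$, which implies (4). □

## 5 Necessary search rank

We construct a spurious local minimum by choosing $S$ first and then recovering $x$ and $z$ from $E=C\circ S$. The negative directions of $S$ are placed at one end of the interval of nodes. Far from that end, the weights in (7b) are large, so $x$ can have smaller singular values and the nodes can be packed more densely. The following lemma, proved in the Appendix, identifies the right spacing.

**Lemma 5** *Let $s_i=\pi\sqrt i$ and $C_N=[\operatorname{sech}(s_i-s_j)]_{i,j=1}^N$. Then $C_N\succeq\frac1{2N}\operatorname{diag}(e^{-s_i})$.*

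### 5.1 Construction

**Proposition 1** *Let $\ell\ge2$ and $p,N\ge1$ be integers, and suppose that*

$$p\ell\le k\le r\le p(\ell-1)N,\qquad n\ge r+p\ell.$$

*Then (1) has a spurious local minimum for some $z$ of rank $k$ and some diagonal $Q$ with*

$$\operatorname{cond}(Q)\le288\,\ell^2N^2\exp\big(\pi\sqrt N+2\pi\sqrt\ell\big). \tag{11}$$

*This minimum is strict up to right multiplication by orthogonal matrices.*

*Proof.* **Step 1: the nodes.** Set $\eta=e^{-s_\ell}/(4\ell)$ and define $\Delta$ by $e^\Delta=72\ell N^2/\eta$. Split the $n$ coordinates into four sets.

- $J_0$ consists of $p$ groups of size $\ell$. Each group has the nodes $s_j-s_\ell\le0$ for $j=1,\dots,\ell$.
- $J_1$ consists of $r-k+p\ell$ distinct pairs $(i,j)\in\{1,\dots,N\}\times\{1,\dots,p(\ell-1)\}$. The pair $(i,j)$ has the node $\Delta+s_i$.
- $J_2$ and $J_3$ have sizes $k-p\ell$ and $n-r-p\ell$. All their nodes equal $\Delta$.

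The nodes span an interval of length at most $s_\ell+\Delta+s_N$, which gives (11).

**Step 2: the matrices $S$ and $E$.** We first work on $J_0\cup J_1$. Let $b=I_p\otimes\mathbf 1_\ell$, and let the $p(\ell-1)$ columns of $U$ be an orthonormal basis of $\ker b^T$. Put

$$S_0=\eta UU^T-bb^T,\qquad E_0=C_{J_0J_0}\circ S_0.$$

Lemma 5 gives $C_\ell\succeq2\eta I$. Since $UU^T\preceq I$, it follows that $E_0\preceq\eta I-I_p\otimes C_\ell\preceq-\eta I$.

Let $F$ be the $|J_1|\times p(\ell-1)$ matrix whose row $(i,j)$ is the $j$-th standard basis vector divided by $3\sqrt N$. Then $\|F\|\le1/3$. Define

$$P=\begin{bmatrix}I\\FU^T\end{bmatrix},\qquad S=PS_0P^T=\begin{bmatrix}S_0&\eta UF^T\\\eta FU^T&\eta FF^T\end{bmatrix},\qquad E=C\circ S.$$

We have $\|E-\operatorname{diag}(E_0,0)\|\le\|S-\operatorname{diag}(S_0,0)\|\le4\eta/9$ and $\|P\|^2\le10/9$. Therefore

$$P^TEP\preceq E_0+\tfrac{40}{81}\eta I\prec0. \tag{12}$$

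The block $E_{J_1J_1}$ is a principal submatrix of $\frac\eta{9N}C_N\otimes I$. By Lemma 5 and the choice of $\Delta$,

$$E_{J_1J_1}\succeq4\ell\operatorname{diag}(e^{-t_i})_{i\in J_1}. \tag{13}$$

**Step 3: a critical point.** By (12), the matrix $z'=EP(-P^TEP)^{-1/2}$ has rank $p\ell$. The matrix $Y=E+z'z'^T$ satisfies $YP=0$. By (13), it is positive definite on the vectors supported in $J_1$, which form a complement of $\operatorname{range}(P)$. Hence $Y=x'x'^T$ for a matrix $x'$ with $|J_1|$ columns, and $P^Tx'=0$.

Set $x=\operatorname{diag}(x',I)$ and $z=\operatorname{diag}(z',I)$, with the identity blocks on $J_2$, and append zero rows on $J_3$. Extend $S$, $E$ and $b$ by zeros. Then $x$ has $r$ columns, $z$ has rank $k$, and

$$xx^T-zz^T=E\ne0,\qquad W\circ E=S,\qquad Sx=0.$$

Since $U^Tb=0$, multiplying $b$ by $P$ only appends zero rows. Thus we also have $x^Tb=0$ and $S\succeq-bb^T$.

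**Step 4: local minimality.** Let $J=J_1\cup J_2$ and $\Gamma=\operatorname{diag}(e^{t_i/2})_{i\in J}$. By (13), $Y\succeq E$ and $e^\Delta\ge4\ell$, we have $\Gamma x_Jx_J^T\Gamma\succeq4\ell I$. The matrix $\Gamma x_J$ is square, so all its singular values are at least $2\sqrt\ell$.

For a direction $u$, put $D=xu^T+ux^T$, so that $Db=xu^Tb$. We have $W_{ij}\ge e^{t_i}/2$ for $i\in J$ and $j\in J_0$, and $\|b\|^2=\ell$. Keeping only the blocks $D_{JJ_0}$ and $D_{J_0J}$ gives

$$\|D\|_W^2\ge\|\Gamma D_{JJ_0}\|_F^2\ge\frac1\ell\|\Gamma x_Ju^Tb\|_F^2\ge4\|u^Tb\|_F^2\ge-4\langle S,uu^T\rangle.$$

The quadratic form in (7b) is therefore at least $\frac12\|D\|_F^2$.

If $x^Tu$ is symmetric, then $\|D\|_F^2=2\|xu^T\|_F^2+2\|x^Tu\|_F^2$. This is positive for $u\ne0$, because $x$ has full column rank. Thus $x$ is a strict local minimum on the affine space $\{x+u:x^Tu=u^Tx\}$.

Finally, given $y$ near $x$, choose an orthogonal $R$ that minimizes $\|yR-x\|_F$. Then $x^TyR$ is symmetric, $\|yR-x\|_F\le\|y-x\|_F$ and $h(yR)=h(y)$. Hence $h(y)\ge h(x)$, with equality only if $yR=x$. □

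### 5.2 Choice of parameters

*Proof of the second part of Theorem 3.* For $2\le k\le r\le n-2$, apply Proposition 1 with $p=1$, $\ell=2$ and $N=r$. □

*Proof of the lower bound in Theorem 2.* Let $L$ be large, and choose

$$p=\lceil kL^{-2/3}\rceil,\qquad\ell=\lfloor k/p\rfloor,\qquad N=\Big\lfloor\frac{(L-2\pi\sqrt\ell-6\log L)^2}{\pi^2}\Big\rfloor.$$

Then $\ell\le\min\{k,L^{2/3}\}$. If $k\le L^{2/3}$, we have $p=1$ and $p(\ell-1)=k-1$. In general,

$$p(\ell-1)\ge(k-1)-2(p-1)\ge(k-1)(1-4L^{-2/3}),$$

which also shows that $\ell\ge2$. Since $288\ell^2N^2\le3L^{16/3}\le L^6$, the right-hand side of (11) is at most $e^L=\kappa$.

Proposition 1 thus provides a spurious local minimum in the class (2) at every search rank from $k$ to $p(\ell-1)N$. Since $N=L^2/\pi^2-O(L\sqrt\ell+L\log L)$, the lower bound in (3) follows. □

## 6 Conclusion

For ground truths of rank at least two, the kernel structure of an ellipsoid norm does not remove the dependence on conditioning, but it makes that dependence polylogarithmic. As $r/k\to\infty$, the smallest condition number of $Q$ that permits a spurious solution at search rank $r$ is

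$$\exp\Big((\pi+o(1))\sqrt{r/(k-1)}\Big).$$

RIP certifies the absence of such solutions only up to a condition number of order $\sqrt{r/k}$. Our results concern noiseless data and the worst case over $Q$ and $z$. They do not estimate how often a randomly initialized method reaches a spurious minimum, and they do not give the exact critical condition number for $r=k$.

## References

Beckermann, Bernhard, and Alex Townsend. 2017. "On the singular values of matrices with displacement structure". *SIAM Journal on Matrix Analysis and Applications* 38 (4): 1227–1248.

Bhojanapalli, Srinadh, Behnam Neyshabur, and Nathan Srebro. 2016. "Global optimality of local search for low rank matrix recovery". In *Advances in Neural Information Processing Systems*, 3873–3881.

Criscitiello, Christopher. 2026. "Doubling the dimension yields a benign landscape for the squared-stress". arXiv:2608.16799.

Ge, Rong, Chi Jin, and Yi Zheng. 2017. "No spurious local minima in nonconvex low rank problems: A unified geometric analysis". In *International Conference on Machine Learning*, 1233–1242.

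Journée, Michel, Francis Bach, P.-A. Absil, and Rodolphe Sepulchre. 2010. "Low-rank optimization on the cone of positive semidefinite matrices". *SIAM Journal on Optimization* 20 (5): 2327–2351.

McRae, Andrew D. 2025. "Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization". arXiv:2505.02636.

McRae, Andrew D. 2026. "Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements". arXiv:2609.06146.

Molybog, Igor, Somayeh Sojoudi, and Javad Lavaei. 2022. "Role of sparsity and structure in the optimization landscape of non-convex matrix sensing". *Mathematical Programming* 193: 75–111.

Newman, Donald J. 1964. "Rational approximation to $|x|$". *Michigan Mathematical Journal* 11: 11–14.

Penzl, Thilo. 2000. "Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case". *Systems & Control Letters* 40 (2): 139–144.

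Trefethen, Lloyd N., Yuji Nakatsukasa, and J. A. C. Weideman. 2021. "Exponential node clustering at singularities for rational approximation, quadrature, and PDEs". *Numerische Mathematik* 147: 227–254.

Vandereycken, Bart, and Stefan Vandewalle. 2010. "A Riemannian optimization approach for computing low-rank solutions of Lyapunov equations". *SIAM Journal on Matrix Analysis and Applications* 31 (5): 2553–2579.

Zhang, Richard Y. 2021. "Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime". arXiv:2104.10790.

Zhang, Richard Y. 2022. "Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization". arXiv:2207.01789.

## Appendix

Both remaining lemmas concern the function

$$K(s)=\log\coth|s|=2\sum_{j\ge1,\ j\text{ odd}}\frac{e^{-2j|s|}}j.$$

It is positive and decreasing in $|s|$, and $K(s)\le\log(1+1/|s|)$. Termwise integration gives

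$$\int_{\mathbb R}K=\frac{\pi^2}4,\qquad\int_{|s|>d}K\le\frac{\pi^2}4e^{-2d},\qquad\int_{\mathbb R}|s|K(s)\,ds=\sum_{j\text{ odd}}j^{-3}\le\frac{\pi^2}8. \tag{14}$$

### Proof of Lemma 4

Put $d=\log L$. Enlarge $\mathcal I$ by $d$ on each side to an interval $\mathcal I'$, and extend $g$ by its endpoint values. On $\mathcal I'$, consider the density

$$\omega=\frac2{\pi^2}(g+3d),$$

which is at most $L/2$ for large $L$. Divide $\mathcal I'$ into $\lceil\int\omega\rceil$ intervals, called cells, each of $\omega$-mass at most one. Take their endpoints as the shifts $\tau_j$. The number of shifts is at most

$$\int_{\mathcal I'}\omega+2=\frac2{\pi^2}\int_{\mathcal I}g+O(L\log L).$$

Fix $t\in\mathcal I$. We may assume that $t$ is not a shift, since otherwise $\beta(t)=0$. The Lipschitz property and (14) give

$$\int_{\mathcal I'}K(t-s)\omega(s)\,ds\ge\frac2{\pi^2}\int_{-d}^dK(s)\big(g(t)+3d-|s|\big)ds\ge\frac{g(t)+3d}2(1-L^{-2})-\frac14.$$

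A cell that does not contain $t$ contributes at most $K(t-\tau)$ to the integral on the left, where $\tau$ is its endpoint nearest to $t$. Different cells give different endpoints. The cell containing $t$ has mass at most one and density at most $L/2$, so it contributes at most

$$L\int_0^{1/L}K(s)\,ds\le\int_0^1\log(1+L/v)\,dv\le1+\log(1+L).$$

It follows that

$$-\log\beta(t)^2=2\sum_jK(t-\tau_j)\ge(g(t)+3\log L)(1-L^{-2})-\frac52-2\log(1+L).$$

The right-hand side is at least $g(t)+\log L-O(1)$, which exceeds $g(t)+\log4$ for large $L$. □

### Proof of Lemma 5

Since $\operatorname{sech}(s_i-s_j)=2e^{s_i}e^{s_j}/(e^{2s_i}+e^{2s_j})$, Cauchy's determinant formula gives $\det C_N=\prod_{i<j}\tanh^2(s_i-s_j)$. The same formula holds for every principal submatrix. Hence $C_N\succ0$, and Cramer's rule gives

$$\log(C_N^{-1})_{ii}=2\sum_{j\ne i}K(s_i-s_j).$$

The function $v\mapsto K(s_i-\pi\sqrt v)$ increases on $[0,i)$ and decreases on $(i,\infty)$. Comparing the sum with an integral and using (14), we obtain

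$$\sum_{j\ne i}K(s_i-s_j)\le\int_0^\infty K(s_i-\pi\sqrt v)\,dv=\frac2{\pi^2}\int_0^\infty sK(s-s_i)\,ds\le\frac{s_i}2+\frac14.$$

Thus $(C_N^{-1})_{ii}\le e^{s_i+1/2}\le2e^{s_i}$. The positive definite matrix $\operatorname{diag}(e^{-s_i/2})\,C_N^{-1}\operatorname{diag}(e^{-s_i/2})$ therefore has trace at most $2N$. This gives $C_N^{-1}\preceq2N\operatorname{diag}(e^{s_i})$, and inversion proves the lemma. □
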